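\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{prop}{Proposition}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\textbf{A Short Proof of Local Stability for\\ Constrained Adaptive Attitude Control on $\SO$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Kulumani and Lee for adaptive attitude control with a pointing constraint and a matched disturbance with unknown constant parameters.
For a fixed, strictly feasible desired attitude, and under an upper bound on one gain, the desired equilibrium is stable.
The attitude and angular velocity error vectors tend to zero, and the disturbance estimate is bounded, along every trajectory that stays in the domain for which the gain was selected.
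This includes every trajectory that starts near the equilibrium.
The proof applies one scalar inequality to a Lyapunov function that is a sum of three nonnegative terms.
It needs no quadratic bounds on the attitude error function and no matrix conditions, and its gain condition is weaker than the original one.
An example shows that the restriction on the trajectories cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A spacecraft or an aerial vehicle often has to be reoriented under unknown torques while a sensor is kept away from a given direction.
Artificial potential functions~\cite{RK} turn such a constraint into a feedback law.
Kulumani and Lee~\cite{KL}, following a conference paper with Poole~\cite{KPL}, built such a potential directly on the special orthogonal group by multiplying a trace error function by a logarithmic barrier.
Their main result~\cite[Proposition~5]{KL} concerns an adaptive controller based on this potential.
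It asserts that, if a certain gain $c$ is small enough, then the desired equilibrium is stable, the error vectors $e_R$ and $e_\Omega$ tend to zero, and the disturbance estimate is bounded.
The proof takes place in a neighborhood $D$ of the desired attitude.

That proof, the only one we know of, follows a pattern that is also used for unconstrained problems in~\cite{Lee,LCE}.
A cross term $cJe_\Omega\cdot e_R$ is added to the energy.
Since this term has no sign, the error function $\Psi$ must be compared with $\norm{e_R}^2$.
In~\cite{KL} this is done through the Hessians of both factors of $\Psi$ and a general result from~\cite{BL}.
The Lyapunov function and its derivative are then bounded by three quadratic forms, whose definiteness gives two conditions on $c$.

A different approach is classical for robot manipulators.
Slotine and Li~\cite{SL} use the kinetic energy of a combination of the velocity and position errors, and a position term is added to their Lyapunov function in~\cite{SH,SOK}.
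An attitude version appears in~\cite{EG}.
The Slotine--Li controller feeds forward the derivative of the position error, which here would be a torque $-cJ\dot e_R$.
The controller of~\cite{KL} has no such term.

Other closed loops have been studied on Lie groups.
Zhang, Sarlette and Ling~\cite{ZSL} reject a constant bias in a double integrator by integrating the proportional-derivative command.
Their Lyapunov function is also a sum of nonnegative terms, but their result does not cover a general inertia matrix and regressor.
Barman, Kumar and Gupta~\cite{BKG} treat pointing constraints with a different potential and a sliding mode controller.

This paper applies the Lyapunov function of~\cite{SL,SH,SOK} to the unchanged controller of~\cite{KL}.
The form of that function is not new, and the combined error $s=e_\Omega+ce_R$ already appears in the update laws of~\cite{Lee,KL}.
Our contribution is the observation that the missing feedforward term is absorbed by the inequality $2\norm{s}\norm{e_\Omega}\le\norm{s}^2+\norm{e_\Omega}^2$, and that a suitable weight on $\Psi$ then cancels every cross term.
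The Lyapunov function is positive definite by inspection, and its derivative is bounded by two negative squares.
The comparison of $\Psi$ with $\norm{e_R}^2$, the three quadratic forms, and one of the two original conditions on $c$ all disappear.

In short, Appendices~\ref{app:error} and~\ref{app:adaptive} contain a complete proof of the theorem, with a weaker gain condition and without any lemma from~\cite{KL}.
Like the original, it concerns trajectories that stay in $D$.
Two supplementary propositions show that any compact set of strictly feasible initial states is covered when $c$ is small enough, and that the original gain condition does not give global convergence.

\section{Problem Formulation}\label{sec:problem}

\subsection{Attitude Dynamics}

Let $R\in\SO$ be the attitude of a rigid body, $\Omega\in\R^3$ its angular velocity in the body frame, and $J$ its symmetric positive definite inertia matrix, with extreme eigenvalues $\lambda_m\le\lambda_M$.
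Under a control moment $u$, the body obeys
\begin{equation}\label{eq:dyn}
J\dot\Omega+\Omega\times J\Omega=u+W(R,\Omega)\Delta,\qquad \dot R=R\hat\Omega .
\end{equation}
The parameter $\Delta\in\R^p$ is constant and unknown.
The matrix $W(R,\Omega)\in\R^{3\times p}$ is known, and we take it to be continuous so that solutions exist.
No a priori bounds on $W$ or $\Delta$ are needed.

The hat map is defined by $\hat xy=x\times y$, and $\vee$ denotes its inverse.
We use the elementary identities
\begin{equation}\label{eq:hat}
\tr[M\hat x]=-x\cdot(M-M^T)^\vee,\qquad \widehat{x\times y}=yx^T-xy^T .
\end{equation}
The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm.
The only analytic result quoted beyond basic calculus and existence theory is Barbalat's lemma~\cite[Lemma~8.2]{Khalil}: a uniformly continuous, integrable function on $[0,\infty)$ tends to zero at infinity.

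\subsection{State Inequality Constraint}

A unit vector $r$, fixed in the body, must be kept at least an angle $\theta\in[0,\pi/2]$ away from a unit vector $v$, fixed in space.
The strictly feasible attitudes form the open set
\[
\F=\{R\in\SO \mid r^TR^Tv<\cos\theta\}.
\]
The desired attitude $R_d$ is constant and lies in $\F$, as it must for the barrier below to be finite there.

\section{Attitude Control on $\SO$ with Inequality Constraints}\label{sec:control}

We first recall the error function of~\cite{KL} and record the few properties that are needed.

\begin{prop}[Attitude Error Function]\label{prop:error}
Let $\alpha>0$ and $G=\operatorname{diag}[g_1,g_2,g_3]$ with $g_i>0$. For $R\in\F$, define
\begin{gather*}
\Psi=AB,\qquad e_R=Be_{R_A}+Ae_{R_B},\qquad e_\Omega=\Omega,\\
A=\tfrac12\tr[G(I-R_d^TR)],\qquad
B=1-\frac1\alpha\ln\frac{\cos\theta-r^TR^Tv}{1+\cos\theta},\\
e_{R_A}=\tfrac12(GR_d^TR-R^TR_dG)^\vee,\qquad
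e_{R_B}=\frac{(R^Tv)\times r}{\alpha(r^TR^Tv-\cos\theta)} .
\end{gather*}
Then the following statements hold.
\begin{enumerate}[(i)]
\item $\Psi$ is nonnegative and vanishes only at $R_d$, where $e_R=0$.
\item Along $\dot R=R\hat\Omega$, we have $\dot\Psi=e_R\cdot e_\Omega$.
\item For every open neighborhood $D$ of $R_d$ whose closure $\overline D$ lies in $\F$, there is a constant $H>0$ such that
\begin{equation}\label{eq:H}
\norm{\dot e_R}\le H\norm{e_\Omega}\quad\text{whenever } R\in D .
\end{equation}
\item The vector $e_R$ is a local coordinate on $\SO$ near $R_d$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

The neighborhood used in~\cite{KL} is $\{\Psi<\psi,\ r^TR^Tv<\beta\}$ with $\beta<\cos\theta$, so it is of the type in (iii).
The constant $H$ used there is an upper bound on $D$ for
\begin{equation}\label{eq:HKL}
B\norm{E}+2\norm{e_{R_A}}\norm{e_{R_B}}+A\norm{F},
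\end{equation}
where the matrices $E$ and $F$ are determined by $\dot e_{R_A}=Ee_\Omega$ and $\dot e_{R_B}=Fe_\Omega$.
By the product rule, any such bound satisfies~\eqref{eq:H}.
We allow every constant that satisfies~\eqref{eq:H}, so formulas for $E$ and $F$ are not needed.

\subsection{Adaptive Control}

Let $\bar\Delta$ be the estimate of $\Delta$, and put $e_\Delta=\Delta-\bar\Delta$.
For positive gains $k_R,k_\Omega,k_\Delta,c$, the controller of~\cite{KL} is
\begin{equation}\label{eq:control}
u=-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega-W\bar\Delta,\qquad
\dot{\bar\Delta}=k_\Delta W^Ts,\qquad s=e_\Omega+ce_R,
\end{equation}
and the gain condition imposed there is
\begin{equation}\label{eq:cKL}
0<c<\min\left\{\sqrt{\frac{2\lambda_mk_Rn_1}{\lambda_M^2}},\ \frac{4k_Rk_\Omega}{k_\Omega^2+4k_R\lambda_MH}\right\},
\end{equation}
where $n_1>0$ satisfies $n_1\norm{e_R}^2\le\Psi$ on $D$.
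We analyze the closed loop with the function
\begin{equation}\label{eq:V}
\V=\frac12\,s\cdot Js+\kappa\Psi+\frac{1}{2k_\Delta}\norm{e_\Delta}^2,
\qquad \kappa=k_R+c(k_\Omega-m),\qquad m=c\lambda_MH .
\end{equation}

\begin{prop}[Adaptive Attitude Control]\label{prop:adaptive}
Let $D$ be an open neighborhood of $R_d$ with $\overline D\subset\F$, and let $H>0$ satisfy~\eqref{eq:H}. Suppose that
\begin{equation}\label{eq:c}
0<c<\min\left\{\frac{k_\Omega}{\lambda_MH},\ \sqrt{\frac{2k_R}{\lambda_MH}}\right\},
\end{equation}
which is the case whenever~\eqref{eq:cKL} holds. Then the closed loop~\eqref{eq:dyn},~\eqref{eq:control} has the following properties.
\begin{enumerate}[(i)]
\item The equilibrium $(R,e_\Omega,e_\Delta)=(R_d,0,0)$ is stable in the sense of Lyapunov.
\item Every solution whose attitude stays in $D$ exists for all $t\ge0$. Along it, $\bar\Delta$ is bounded and $e_R,e_\Omega\to0$ as $t\to\infty$.
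\item The attitude stays in $D$, and hence satisfies the constraint, if $R(0)\in D$ and $\V(0)<\kappa\min_{\partial D}\Psi$. These initial states form a neighborhood of the equilibrium.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:adaptive}.
\end{proof}

This contains~\cite[Proposition~5]{KL}.
By Proposition~\ref{prop:error}(iv), statement (i) is the stability of the zero equilibrium of the error vectors $(e_R,e_\Omega,e_\Delta)$.
The original statement does not specify its initial conditions, but its proof applies only while $R\in D$, and (ii) covers all such trajectories.
Section~\ref{sec:example} shows that a restriction of this kind is necessary.
If $H$ is known to bound~\eqref{eq:HKL} only at $R_d$, the local conclusions still follow: since~\eqref{eq:c} is strict, one may increase $H$ slightly and shrink $D$.

The limit $e_R\to0$ means that $R$ approaches the critical points of $\Psi$ in $\overline D$.
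It gives $R\to R_d$ when $R_d$ is the only such point.
By (i) and Proposition~\ref{prop:error}(iv), it also gives $R\to R_d$ for all solutions that start close enough to the equilibrium.

The proof uses only properties (i)--(iii) of Proposition~\ref{prop:error}.
These persist for the extension to several constraints proposed in~\cite{KL}, in which $B$ contains one logarithmic term for each constraint, so Proposition~\ref{prop:adaptive} holds for that extension as well.

\subsection{Selection of the Gain}

The next result is not needed for Proposition~\ref{prop:adaptive}.
It makes the gain condition explicit, and it uses the fact that $D$ may be large.

\begin{prop}[Selection of $c$]\label{prop:gain}
\leavevmode
\begin{enumerate}[(i)]
\item If $\cos\theta-r^TR^Tv\ge\delta>0$ on $D$, then~\eqref{eq:H} holds with
\[
H=\frac{\tr G}{2}\left[1+\frac1\alpha\left(\ln\frac2\delta+\frac4\delta+\frac2{\delta^2}\right)\right].
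\]
\item Fix $k_R,k_\Omega,k_\Delta>0$ and a compact set $K\subset\F\times\R^3\times\R^p$ of initial states $(R,e_\Omega,e_\Delta)$. For all sufficiently small $c>0$, every solution that starts in $K$ has $R(t)\in\F$ for all $t\ge0$, has bounded $\bar\Delta$, and satisfies $e_R,e_\Omega\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

The controller without disturbance~\cite[Proposition~3]{KL} is the case $W=0$, $e_\Delta=0$.
Then $c$ does not enter the closed loop and can be chosen as small as the initial state requires.
Hence every solution that starts in $\F$ stays there and satisfies $e_R,e_\Omega\to0$, and the equilibrium $(R_d,0)$ is locally asymptotically stable.

\section{Example with a Large Initial Error}\label{sec:example}

Neither~\eqref{eq:cKL} nor~\eqref{eq:c} restricts the adaptation gain $k_\Delta$.
The following example therefore shows that neither condition gives convergence from every feasible initial state.

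\begin{prop}[Failure of Global Convergence]\label{prop:example}
Let $J=I$, $W=e_3$, $R_d=I$, $r=e_1$, $v=-e_1$ and $\theta=\pi/3$.
For any positive $k_R,k_\Omega,c$ and any $k_\Delta>k_Rk_\Omega/c$, the closed loop has a solution with $R(0)=R_d$, defined for all $t\ge0$, along which $(e_R,e_\Omega)$ does not tend to zero.
\end{prop}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

In this example the body turns about one axis between two sides of the forbidden cone.
At high speed the update law acts as a negative damping that exceeds $k_\Omega$.

\section{Conclusions}

The local stability theorem for the constrained adaptive controller of Kulumani and Lee follows from three facts: the error function is positive definite, $e_R$ is its gradient, and $e_R$ has a bounded derivative on $D$.
Measuring the kinetic energy with the combined error $s$ reduces the Lyapunov analysis to one scalar inequality.
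The same argument covers any compact set of strictly feasible initial states when $c$ is small enough, whereas convergence can fail for fixed gains and large initial errors.

\appendix
\section{Proof of Proposition~\ref{prop:error}}\label{app:error}

We have $A=\frac14\sum_ig_i\norm{Re_i-R_de_i}^2$.
The argument of the logarithm lies in $(0,1]$, so $B\ge1$.
At $R_d$, both $A$ and $e_{R_A}$ vanish. This shows (i).

By~\eqref{eq:hat}, $\dot A=-\frac12\tr[GR_d^TR\hat\Omega]=e_{R_A}\cdot\Omega$.
Also,
\[
\frac{d}{dt}(r^TR^Tv)=-r\cdot(\Omega\times R^Tv)=-\Omega\cdot\big((R^Tv)\times r\big),
\]
so $\dot B=e_{R_B}\cdot\Omega$. The product rule gives (ii).

Since $e_R$ is a smooth function on $\F$, its derivative $\dot e_R$ is linear in $\Omega$, with a matrix that is continuous in $R$.
This matrix is bounded on the compact set $\overline D$, which shows (iii).

For $R=R_d\exp\hat\eta$, the above expression for $A$ gives $\Psi=\frac14B(R_d)\sum_ig_i\norm{\eta\times e_i}^2+O(\norm{\eta}^3)$.
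The minimum at $R_d$ is thus nondegenerate, and (iv) follows from the inverse function theorem applied to the gradient $e_R$.

\section{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

The denominator $k_\Omega^2+4k_R\lambda_MH$ in~\eqref{eq:cKL} is at least $4k_R\lambda_MH$, and it is at least $4k_\Omega\sqrt{k_R\lambda_MH}$ by the inequality of arithmetic and geometric means.
Hence~\eqref{eq:cKL} implies~\eqref{eq:c}.
Condition~\eqref{eq:c} says that $m<k_\Omega$ and $cm<2k_R$. In particular, $\kappa>k_R>0$.

From~\eqref{eq:dyn} and~\eqref{eq:control},
\[
J\dot s=-k_Re_R-k_\Omega e_\Omega+cJ\dot e_R+We_\Delta,\qquad \dot e_\Delta=-k_\Delta W^Ts .
\]
The terms containing $W$ cancel in the derivative of~\eqref{eq:V}, which leaves
\[
\dot\V=-s\cdot(k_Re_R+k_\Omega e_\Omega)+c\,s\cdot J\dot e_R+\kappa\,e_R\cdot e_\Omega .
\]
For $R\in D$, the bound~\eqref{eq:H} and the relation $s-e_\Omega=ce_R$ give
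\[
c\,s\cdot J\dot e_R\le m\norm{s}\norm{e_\Omega}\le\frac m2\left(\norm{s}^2+\norm{e_\Omega}^2\right)
=m\,s\cdot e_\Omega+\frac{mc^2}{2}\norm{e_R}^2 .
\]
Substitute this and expand $s=e_\Omega+ce_R$.
The coefficient of $e_R\cdot e_\Omega$ is $\kappa-k_R-c(k_\Omega-m)=0$, so
\begin{equation}\label{eq:Vdot}
\dot\V\le-(k_\Omega-m)\norm{e_\Omega}^2-c\left(k_R-\frac{cm}{2}\right)\norm{e_R}^2\le0\qquad\text{whenever } R\in D .
\end{equation}

Let $S_\ell$ be the set of states with $R\in\overline D$ and $\V\le\ell$.
It is compact, because $\V$ bounds $s$ and $e_\Delta$, and $e_R$ is bounded on $\overline D$.
By Proposition~\ref{prop:error}(i), $S_0$ consists of the equilibrium alone, and $\min_{\partial D}\Psi>0$.
If $\ell<\kappa\min_{\partial D}\Psi$, then $S_\ell$ contains no state with $R\in\partial D$, so it is positively invariant by~\eqref{eq:Vdot}.
This shows (iii).
As $\ell\downarrow0$, these compact invariant neighborhoods shrink to the equilibrium, which shows (i).

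Finally, a solution whose attitude stays in $D$ remains in the compact set $S_{\V(0)}$.
It therefore exists for all $t\ge0$, and $\bar\Delta$, $e_R$, $e_\Omega$, $\dot e_R$ and $\dot e_\Omega$ are bounded.
Thus $\norm{e_R}^2$ and $\norm{e_\Omega}^2$ are uniformly continuous.
They are integrable by~\eqref{eq:Vdot}, since $\V\ge0$ and both coefficients there are strictly negative.
Barbalat's lemma gives (ii).

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

Put $\tau=\frac12\tr G$.
By~\eqref{eq:hat}, $e_{R_A}=\frac12\sum_ig_i(R^TR_de_i)\times e_i$.
For any fixed unit vector $w$, the vector $R^Tw$ has unit length and speed at most $\norm{\Omega}$.
Hence, on $D$,
\begin{gather*}
A\le2\tau,\qquad \norm{e_{R_A}}\le\tau,\qquad \norm{E}\le\tau,\\
B\le1+\frac1\alpha\ln\frac2\delta,\qquad \norm{e_{R_B}}\le\frac1{\alpha\delta},\qquad \norm{F}\le\frac1{\alpha\delta}+\frac1{\alpha\delta^2}.
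\end{gather*}
Inserting these into~\eqref{eq:HKL} shows (i).

For (ii), choose $\psi$ larger than the maximum over $K$ of
\[
\Psi+\frac{\lambda_M}{2k_R}\left(\norm{e_\Omega}+\norm{e_R}\right)^2+\frac{\norm{e_\Delta}^2}{2k_Rk_\Delta},
\]
and let $D=\{R\in\F\mid\Psi<\psi\}$.
At the boundary of $\F$, the factor $A$ is bounded away from zero and $B\to\infty$.
Therefore $\overline D\subset\F$, and $\Psi=\psi$ on $\partial D$.
Choose $H$ for this $D$, and take any $c\le1$ that satisfies~\eqref{eq:c}.
Since $\kappa>k_R$, every state in $K$ has $R\in D$ and $\V<\kappa\psi$.
Proposition~\ref{prop:adaptive}(ii) and (iii) now apply.

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Consider $R=\exp(q\hat e_3)$ and $\Omega=\omega e_3$ with $|q|<2\pi/3$. These attitudes lie in $\F$.
Both $e_{R_A}$ and $e_{R_B}$ are parallel to $e_3$, so $e_R=P'(q)e_3$, where
\[
P(q)=\Psi(R)=\frac{g_1+g_2}{2}(1-\cos q)\left(1-\frac1\alpha\ln\frac{1+2\cos q}{3}\right).
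\]
We have $qP'(q)\ge0$, and both $P(q)$ and $qP'(q)$ tend to infinity as $|q|\to2\pi/3$.
The closed loop preserves motions of this form, and it reduces to
\[
\dot q=\omega,\qquad \dot\omega=-k_RP'-k_\Omega\omega+e_\Delta,\qquad \dot e_\Delta=-k_\Delta(\omega+cP').
\]
Let $\gamma=ck_\Delta/k_R$, $\mu=\gamma-k_\Omega>0$, $a=k_\Delta+\gamma\mu$ and $z=e_\Delta-\gamma\omega$. Then
\[
\dot\omega=-k_RP'+\mu\omega+z,\qquad \dot z=-\gamma z-a\omega .
\]

Take $q(0)=z(0)=0$.
The variable $y=z+aq$ satisfies $\dot y=-\gamma(y-aq)$ and $y(0)=0$.
Hence $|y|\le\pi a$ and $|z|\le2\pi a$, for any value of $\omega(0)$.
The energy $\frac12\omega^2+k_RP$ has derivative $\mu\omega^2+\omega z$, so it grows at most exponentially, and the solution exists for all $t\ge0$.

Now put $Q=\frac12\omega^2+k_RP-\frac\mu2q\omega$ and $N=\omega^2+k_RqP'$.
Since $q$ and $z$ are bounded,
\[
\dot Q=\frac\mu2N+\omega\left(z-\frac{\mu^2}{2}q\right)-\frac\mu2qz\ \ge\ \frac\mu4N-C
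\]
for a constant $C>0$ that is independent of $\omega(0)$.
The set $\{N\le4C/\mu\}$ is compact in $(-2\pi/3,2\pi/3)\times\R$. Let $Q_*$ be the maximum of $Q$ on it.
Whenever $Q>Q_*$, we have $N>4C/\mu$ and thus $\dot Q>0$.
If $\frac12\omega(0)^2>Q_*$, it follows that $N>4C/\mu$ for all $t\ge0$.
This rules out $e_R,e_\Omega\to0$, which would force $N\to0$.

\begin{thebibliography}{99}

\bibitem{RK}
E.~Rimon and D.~E. Koditschek, ``Exact robot navigation using artificial potential functions,'' \emph{IEEE Transactions on Robotics and Automation}, vol.~8, no.~5, pp.~501--518, 1992.

\bibitem{KL}
S.~Kulumani and T.~Lee, ``Constrained geometric attitude control on $\SO$,'' arXiv:1711.09292, 2017.

\bibitem{KPL}
S.~Kulumani, C.~Poole, and T.~Lee, ``Geometric adaptive control of attitude dynamics on $\SO$ with state inequality constraints,'' in \emph{Proceedings of the American Control Conference}, 2016.

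\bibitem{Lee}
T.~Lee, ``Robust adaptive geometric tracking controls on $\SO$ with an application to the attitude dynamics of a quadrotor UAV,'' arXiv:1108.6031, 2011.

\bibitem{LCE}
T.~Lee, D.~E. Chang, and Y.~Eun, ``Semi-global attitude controls bypassing the topological obstruction on $\SO$,'' arXiv:1708.07649, 2017.

\bibitem{BL}
F.~Bullo and A.~D. Lewis, \emph{Geometric Control of Mechanical Systems}. Springer, 2005.

\bibitem{SL}
J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,'' \emph{International Journal of Robotics Research}, vol.~6, no.~3, pp.~49--59, 1987.

\bibitem{SH}
N.~Sadegh and R.~Horowitz, ``Stability and robustness analysis of a class of adaptive controllers for robotic manipulators,'' \emph{International Journal of Robotics Research}, vol.~9, no.~3, pp.~74--92, 1990.

\bibitem{SOK}
M.~W. Spong, R.~Ortega, and R.~Kelly, ``Comments on `Adaptive manipulator control: a case study','' \emph{IEEE Transactions on Automatic Control}, vol.~35, no.~6, pp.~761--762, 1990.

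\bibitem{EG}
O.~Egeland and J.-M. Godhavn, ``Passivity-based adaptive attitude control of a rigid spacecraft,'' \emph{IEEE Transactions on Automatic Control}, vol.~39, no.~4, pp.~842--846, 1994.

\bibitem{ZSL}
Z.~Zhang, A.~Sarlette, and Z.~Ling, ``Integral control on Lie groups,'' arXiv:1410.7614, 2014.

\bibitem{BKG}
S.~Barman, S.~R. Kumar, and R.~Gupta, ``Geometric fixed-time sliding mode control for constrained attitude tracking on $\SO$,'' arXiv:2609.01211, 2026.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
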